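# Learning Optimal Commitments by Plurality Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stackelberg leader who does not know the follower's payoffs can learn how to commit by observing best responses. The main theorem of Peng, Shen, Tang, and Zuo (2019) states that $O(mn^2L+\mathrm{Ext}(A))$ observations determine all best-response regions with high probability. Its proof rests on a randomized procedure that reconstructs hyperplanes from binary searches, and later work showed that this procedure needs a delicate precision analysis. In this paper, we give a short, self-contained proof that uses no such procedure. The payoff matrices consistent with the data vote on the follower's response. A wrong vote halves their number, and right votes certify true hyperplanes and true vertices. The argument is deterministic, needs fewer assumptions, and gives the stronger bound $2mnL+n^2+\mathrm{Ext}(A)$.

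## Introduction

Stackelberg equilibrium is among the most tractable solution concepts in game theory. A leader announces a mixed strategy, a follower best responds, and one linear program per follower action yields the leader's best announcement (Conitzer and Sandholm 2006).

These programs are posed over the follower's best-response regions, which the leader may not know. Letchford, Conitzer, and Munagala (2009) asked how many observed responses it takes to learn them. Peng et al. (2019) gave the bound $O(mn^2L+\mathrm{Ext}(A))$. Here $m$ and $n$ count the actions of the leader and the follower, each payoff has $L$ bits, and $\mathrm{Ext}(A)$ counts the possible corners of the regions. This paper gives a simpler proof of that bound.

### Our Contributions

The existing proofs find one hyperplane at a time. They draw a random segment, locate a boundary point by binary search, recover it exactly as a rational vector, surround it with a small simplex, and run more binary searches. One must then show that the points found are independent and lie on a single hyperplane, and that their bit lengths stay under control.

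We replace all of this by sampling two neighboring points at which a vote among the candidate matrices changes its outcome. Either both predictions are right, and we have found a hyperplane, or half of the candidates are eliminated. We obtain the following results.

- A deterministic algorithm, VOTE-SEARCH, identifies the regions with at most $2mnL+n^2+\mathrm{Ext}(A)$ samples. The proof consists of two short claims and a count. It involves no probability or numerical estimates and uses no result from earlier papers.
- The proof needs no general position, no quantitative bound on volumes, and no control over tie-breaking.
- As a by-product, $4nL+n^2$ samples suffice in security games with $n$ targets.

Like the theorem of Peng et al., our results concern the number of samples. VOTE-SEARCH enumerates candidate matrices, so its running time as written is exponential even for fixed $m$ and $n$.

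### Related Work

The closest work is Peng et al. (2019). From their algorithm SEPARATE-SEARCH we keep the outline: bound each region from outside by known hyperplanes, then test the vertices of that bound. We change how the samples are chosen. Some change is necessary, since Bacchiocchi et al. (2024) exhibit a game on which the published procedure fails, and show that the cost of its binary searches depends on the bit length of the sampled points.

Bacchiocchi et al. repair the binary-search approach and remove its restrictive assumptions. Their algorithm uses $\tilde O\big(n^2(m^7L\log(1/\zeta)+\binom{m+n}{m})\big)$ samples for failure probability $\zeta$. Unlike ours, it runs in polynomial time when $m$ or $n$ is fixed. Bollini et al. (2026) build on it. We borrow its idea of testing a vertex at a nearby interior point. Other related results cover the exact learning of a single polytope (Goldberg and Kwek 2000) and the approximate learning of convex partitions (Goldberg and Marmolejo-Cossío 2018).

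Voting among consistent hypotheses is the classical halving algorithm (Barzdin and Freivald 1972; Littlestone 1988). Hegedüs (1995) uses it with membership queries, obtaining bounds that multiply a certificate size by the logarithm of the number of hypotheses. The cell decomposition below, its connectivity, and the idea of sampling neighboring cells with opposite votes appear in Nowak (2011) for binary labels. Han, Albert, and Xu (2024) halve a finite set of follower types when the leader's strategy space is one-dimensional. What we add is an accounting that charges every correctly predicted round to a new hyperplane or vertex of the true game. This makes the bound a sum instead of a product.

## Preliminary

**Stackelberg Games.** The leader commits to a point $p$ of the probability simplex $\mathcal P\subset\mathbb R^m$. Interiors, volumes and hyperplanes are taken within the affine hull of $\mathcal P$. The follower has an $m\times n$ payoff matrix $A$ with columns $A_1,\dots,A_n$, and action $i\in[n]$ earns $A_i\cdot p$.

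**Definition 1 (Feasible regions and their corners).** *For an $m\times n$ matrix $B$, the feasible region of action $i$ is the polytope*
$$\mathcal P_i(B)=\{p\in\mathcal P: B_i\cdot p\ge B_j\cdot p\text{ for all }j\}.$$
*Write $\mathcal P_i=\mathcal P_i(A)$. Let $\mathrm{Ext}(A_i)$ count the points of $\mathcal P$ that are the unique common point of some of the $m+n-1$ planes $p_k=0$ $(k\in[m])$ and $A_i\cdot p=A_j\cdot p$ $(j\ne i)$. Put $\mathrm{Ext}(A)=\sum_i\mathrm{Ext}(A_i)$. Let $\mathrm{Vert}(A)$ be the sum of the vertex counts of the regions $\mathcal P_i$ of positive volume.*

Every vertex of $\mathcal P_i$ is counted by $\mathrm{Ext}(A_i)$, and every point so counted is determined by $m-1$ of the planes. Hence
$$\mathrm{Vert}(A)\le\mathrm{Ext}(A)\le n\binom{m+n-1}{m-1}\le n\binom{m+n}{m}.\tag{1}$$

**Response Oracle.** A sample at $p$ returns some action $i$ with $p\in\mathcal P_i$. Samples may be chosen adaptively. We assume that each entry of $A$ has an $L$-bit encoding, where $L$ is known, and that the columns of $A$ are distinct. Let $\mathcal M$ be the set of all such matrices, which we call *candidates*. Then $A\in\mathcal M$ and $|\mathcal M|\le 2^{mnL}$.

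**Previous Results.** The model of Peng et al. (2019) is a special case of this one. Their columns are distinct, since they require different pairs of actions to have different separating planes. They also assume that these planes are in general position, that the learner may break the follower's ties, and that each nonempty region has volume at least $2^{-nL}$. We will reprove the following guarantee, which they state for SEPARATE-SEARCH.

**Theorem 2** (Peng et al. 2019, Theorem 4). *Under their assumptions, all feasible regions can be identified with high probability from $O(mn^2L+\mathrm{Ext}(A))$ samples. Furthermore, $\mathrm{Ext}(A)\le n\binom{m+n}{m}$, and $O\big(m^2nL+n\binom{m+n}{m}\big)$ samples suffice.*

## Learning Stackelberg Game Strategies

VOTE-SEARCH keeps the set $\mathcal V$ of candidates that agree with all samples so far. For each action $i$, it also keeps an outer bound $\mathcal U_i$ on $\mathcal P_i$ and a set $\mathcal W_i$ of confirmed vertices. It works on a fixed subdivision of $\mathcal P$, which takes no samples to construct.

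**Definition 3 (Cells).** *Cut $\mathcal P$ along all hyperplanes $B_i\cdot p=B_j\cdot p$, where $B\in\mathcal M$ and $i\ne j$. The resulting closed, full-dimensional polytopes are the cells. Two cells are adjacent if they share a facet.*

We use two elementary properties of cells.

**(a)** On the interior of a cell $C$, each difference $(B_i-B_j)\cdot p$ has a constant nonzero sign. So every candidate $B$ has a unique best response there, denoted $B(C)$. Since regions are closed, $B(C)=i$ implies $C\subseteq\mathcal P_i(B)$.

**(b)** Let $K$ be a full-dimensional intersection of $\mathcal P$ with closed sides of some of the cutting hyperplanes. Then $K$ is a union of cells, and any two of these are joined by a chain of adjacent cells in $K$. Indeed, a generic segment between their interiors stays in the interior of $K$ and crosses the hyperplanes one at a time.

To *sample a cell* $C$ is to sample any interior point of it, obtaining $A(C)$, and to delete from $\mathcal V$ every $B$ with $B(C)\ne A(C)$. The true matrix $A$ is never deleted. The *label* of $C$ is a most frequent value of $B(C)$ among $B\in\mathcal V$, with ties broken arbitrarily.

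> **Algorithm 1** VOTE-SEARCH
>
> Set $\mathcal V\leftarrow\mathcal M$. For all $i$, set $\mathcal U_i\leftarrow\mathcal P$ and $\mathcal W_i\leftarrow\emptyset$. Initially no pair of actions is *separated*. In each round, recompute the labels and perform the first step that applies.
>
> 1. **Separate.** Suppose adjacent cells $C,D$ have labels $i\ne j$, and $\{i,j\}$ is not separated. Sample both cells. If the answers are $i$ and $j$ respectively, mark $\{i,j\}$ as separated and cut along the hyperplane of the common facet: intersect $\mathcal U_i$ with the closed side containing $C$, and $\mathcal U_j$ with the closed side containing $D$.
> 2. **Search.** Suppose a cell $C$ with label $i$ contains a vertex $v$ of $\mathcal U_i$ with $v\notin\mathcal W_i$. Sample $C$. If the answer is $i$, add $v$ to $\mathcal W_i$.
> 3. **Stop.** Return $(i,\mathcal U_i)$ for every action $i$ that labels some cell.

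**Theorem 4.** *VOTE-SEARCH returns exactly the pairs $(i,\mathcal P_i)$ for which $\mathcal P_i$ has positive volume. The number of samples is at most*
$$2\log_2|\mathcal M|+n(n-1)+\mathrm{Vert}(A)\ \le\ 2mnL+n^2+\mathrm{Ext}(A).$$

The proof uses two claims. The first says that whatever the algorithm records is true.

**Claim 5.** *At all times, $\mathcal P_i(B)\subseteq\mathcal U_i$ for all $i\in[n]$ and $B\in\mathcal V$. Every point of $\mathcal W_i$ is a vertex of $\mathcal P_i$, and $\mathcal W_i$ is empty unless $\mathcal P_i$ has positive volume.*

*Proof.* The inclusions hold initially. Suppose Step 1 makes a cut, and let $B$ be a surviving candidate. Then $B(C)=i$ and $B(D)=j$, so $(B_i-B_j)\cdot p$ is positive inside $C$ and negative inside $D$. It therefore vanishes on their common facet. The two sides used in the cut are thus exactly $\{B_i\cdot p\ge B_j\cdot p\}$ and $\{B_j\cdot p\ge B_i\cdot p\}$, so the inclusions persist.

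When Step 2 adds $v$ to $\mathcal W_i$, we have $v\in C\subseteq\mathcal P_i\subseteq\mathcal U_i$. So $\mathcal P_i$ has positive volume, and $v$, being extreme in $\mathcal U_i$, is extreme in $\mathcal P_i$. □

The second claim says that when there is nothing to separate, the outer bounds agree with the vote.

**Claim 6.** *If Step 1 does not apply and $i$ labels some cell, then $\mathcal U_i$ is the union of the cells labeled $i$.*

*Proof.* A cell with any label $k$ lies in $\mathcal P_k(B)$ for some $B\in\mathcal V$, and hence in $\mathcal U_k$ by Claim 5. In particular, $\mathcal U_i$ contains all cells labeled $i$. It is therefore full-dimensional, and (b) applies to it.

Suppose $\mathcal U_i$ also contains a cell with another label. By (b), it contains adjacent cells $C,D$ with labels $i$ and $j\ne i$. Since Step 1 does not apply, $\{i,j\}$ is already separated, so $\mathcal U_i$ and $\mathcal U_j$ lie on opposite sides of a hyperplane. But both contain the full-dimensional cell $D$, a contradiction. □

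*Proof of Theorem 4.* Each round that takes samples is of one of three kinds.

- *Some answer differs from the label of its cell.* This answer had no more votes than the label, so it had at most half of the votes. The round therefore removes at least half of $\mathcal V$. Since $A$ survives, there are at most $\log_2|\mathcal M|$ such rounds, with at most two samples each.
- *Step 1 confirms both labels.* A new pair is separated. There are at most $\binom n2$ such rounds, with two samples each.
- *Step 2 confirms the label.* A new point enters some $\mathcal W_i$. By Claim 5, there are at most $\mathrm{Vert}(A)$ such rounds, with one sample each.

Hence the algorithm stops within the stated number of samples.

Let $i$ be a label in the final round. By Claim 6, each vertex of $\mathcal U_i$ lies in a cell labeled $i$. As Step 2 does not apply, that vertex belongs to $\mathcal W_i\subseteq\mathcal P_i$. Convexity gives $\mathcal U_i\subseteq\mathcal P_i$, and Claim 5 gives equality. The returned regions have positive volume and together contain every cell, so they cover $\mathcal P$. The regions of two different actions intersect in volume zero, so every remaining region has volume zero. □

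**Corollary 7.** *Theorem 2 holds, even with a deterministic algorithm. In particular, $\mathrm{poly}(m,n,L)$ samples suffice when $m$ or $n$ is fixed.*

*Proof.* Under the assumptions of Theorem 2, a region of volume zero is empty, so VOTE-SEARCH identifies every region. Its sample count $2mnL+n^2+\mathrm{Ext}(A)$ is $O(mn^2L+\mathrm{Ext}(A))$. The other bounds follow from (1) and $n\le\binom{m+n}{m}$. □

The leader now obtains an optimal commitment by maximizing its own utility over each region.

Although the count does not depend on the bit length of the samples, short samples are available. When the payoffs are $L$-bit fractions, Cramer's rule shows that the vertices of a cell have $\mathrm{poly}(m,L)$ bits. The average of $m$ affinely independent vertices is then an interior point with $\mathrm{poly}(m,L)$ bits.

## Security Games

The proof of the main theorem is complete. We now apply the same count to security games, where Peng et al. (2019) observed that a single test point can stand in for all the vertices of a region.

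Here $\mathcal P\subseteq[0,1]^n$ is the known polytope of coverage vectors. Because subsets of schedules are schedules, setting a coordinate to zero keeps a point in $\mathcal P$. Attacking target $i$ earns $u_i(p_i)$, where $u_i$ is affine, nonincreasing, and specified by two $L$-bit numbers. As before, we assume that no two of these utilities are identical on $\mathcal P$.

Peng et al. state a bound of $O(n^3L)$ samples for identifying the regions. Haghtalab et al. (2022) find an exact optimal commitment with $O(n^2L)$ samples.

**Theorem 8.** *In a security game, all feasible regions of positive volume can be identified deterministically with at most $4nL+n^2$ samples.*

*Proof.* There are at most $2^{2nL}$ candidates. Properties (a) and (b), the inclusions of Claim 5, and Claim 6 use only that $\mathcal P$ is a polytope and that each candidate's utilities are distinct affine functions on it. They therefore remain valid.

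Let $\mathcal F$ be the current set of labels, and replace Step 2 by the following.

> Suppose some $i\in\mathcal F$ is not yet *finished*. Choose $v\in\mathcal U_i$ that maximizes $v_i$ over $\mathcal U_i$ and has $v_j=0$ for all $j\notin\mathcal F$. Sample a cell labeled $i$ that contains $v$. If the answer is $i$, mark $i$ as finished.

We first check that $v$ exists. An action in a separated pair was the answer on a sampled cell, and it labels that cell from then on. So the cuts defining $\mathcal U_i$ have the form $u_i(p_i)\ge u_j(p_j)$ with $j\in\mathcal F$. Setting the coordinates outside $\mathcal F$ to zero thus keeps a maximizer in $\mathcal U_i$. The required cell exists by Claim 6.

If the answer is $i$, then $v\in\mathcal P_i$. For all $p\in\mathcal U_i$ and $j\notin\mathcal F$, it follows that
$$u_i(p_i)\ge u_i(v_i)\ge u_j(0)\ge u_j(p_j).$$
So the unique best response $k$ inside any cell $C\subseteq\mathcal U_i$ belongs to $\mathcal F$. Since $C\subseteq\mathcal P_k\subseteq\mathcal U_k$, Claim 6 shows that the label of $C$ is both $k$ and $i$. Thus $k=i$ for every such cell, and $\mathcal U_i=\mathcal P_i$. By Claim 5, later cuts preserve this equality.

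When the algorithm stops, every label is finished, so the output is correct as in Theorem 4. At most $n$ rounds finish a target. The total number of samples is at most $2\cdot 2nL+n(n-1)+n=4nL+n^2$. □

## Conclusion

The sample bound of Peng et al. (2019) follows from a single count: every round halves the candidate set, separates a new pair of actions, or confirms a new vertex of a true region. The count also lowers the precision term from $O(mn^2L)$ to $2mnL$, twice the description length of the payoff matrix. We leave open whether this stronger bound can be attained in polynomial time when $m$ or $n$ is fixed.
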